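# Expectations with No Regrets: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edhan (2019) studies an agent who solves a recursive problem under model uncertainty and revises her beliefs to keep her regret small. The central estimate of that paper bounds her regret in a learning game against Nature. I prove this estimate at full strength, with a better rate, from one conservation identity and the inequality $\ln(1+z)\ge z-z^2$. The proof needs no nested partitions, restarts or changing learning rates. Edhan also deduces that a second quantity, the counterfactual dynamic regret, can be made sublinear. That statement is false. In an economy with three models, one of which is correct, this regret grows linearly whatever the agent believes. The short proof does establish the statement under either of two additional hypotheses.

## 1 Introduction

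An agent who doubts all of her models may still hope to do nearly as well as the best of them. Edhan [4] formalises this hope in a recursive economy and states three theorems, which I call E1, E2 and E3 after their numbers there. Theorem E3 is an explicit regret bound for a learning game, and its proof carries the mathematical weight of that paper. Theorem E2, which follows from it, says that regret in the game is sublinear. Theorem E1 asserts the same for the counterfactual dynamic regret, and is deduced from the other two.

This note does three things:

1. It gives a short, self-contained proof of a bound that implies E3 and E2.
2. It disproves E1. I therefore do not prove E1 as stated, and no such proof is possible.
3. It identifies a term missing from the passage to E1, and proves E1 for two classes of economies.

The idea of the proof is to cover the set of models once for every possible horizon and to let all the cells of all the covers compete from the first period. The cells share one unit of capital, and each bets at a fixed rate that it will outperform the agent. The agent chooses her belief so that the bets cancel. No cell can then ever own more than one unit, so no cell can have outperformed her by much.

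The ingredients come from online learning. The multiplicative update and the logarithmic inequality are those of the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz [3]. The conservation identity with one rate per expert is due to Gaillard, Stoltz and van Erven [5, Theorem 1], whose calculation I follow. Koolen and van Erven [6] use it to mix over learning rates. Mixing covers of all scales appears in Vovk [10], and Koolen, Grünwald and van Erven [7] combine such covers with an algorithm from [6]. My only changes are to tie each cover to a single horizon and rate, and to use conditional priors as experts. This removes both the tuning of the rate and any need to estimate the prior mass of a ball.

Other routes to sublinear regret on a continuum are known. Krichene et al. [8] and Balandat et al. [1] use exponential weights or dual averaging, and obtain explicit rates under regularity conditions on the reference measure. Perchet [9] obtains qualitative results from approachability in infinite dimensions. One can also restart exponential weights on finer and finer nets, using the doubling trick (see [2]). The quantitative arguments first bound the growth of a potential, and then handle the unknown horizon by varying the rate or summing over epochs. Edhan's argument also passes weights down a tree of partitions and solves a recursion across epochs. In the proof below the potential is exactly constant, and the bound at time $t$ is read off a single cell.

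## 2 Framework

### 2.1 The Recursive Problem

The setting is that of [4]. Given her previous choice $x_-\in X$ and an observable $y\in Y$, the agent picks $x\in\Gamma(x_-,y)$ and receives $u(x_-,x,y)$. Her discount factor is $\beta\in(0,1)$. A model $\theta\in\Theta$ is a transition probability $Q_\theta$ on $Y$, and a belief $\lambda$ is a probability measure on $\Theta$. The counterfactual value $U_\theta$ and the value $V$ satisfy

$$U_\theta(x_-,x,y,\lambda)=u(x_-,x,y)+\beta\int_Y V(x,y_+,\lambda)\,Q_\theta(dy_+|y),\tag{1}$$

$$V(x_-,y,\lambda)=\max_{x\in\Gamma(x_-,y)}\int_\Theta U_\theta(x_-,x,y,\lambda)\,\lambda(d\theta).\tag{2}$$

I write $\lambda(g)$ for $\int g\,d\lambda$.

### 2.2 Two Notions of Regret

In period $s$ of the *learning game*, the agent announces $\lambda_s$ on the basis of past play. Nature then chooses $y_s$ and $x_s\in\Gamma(x_{s-1},y_s)$. The protocol in [4] asks that $x_s$ be optimal under $\lambda_s$, but I allow any feasible choice. The regret is

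$$R_L^t=\sup_{\theta\in\Theta}\sum_{s=1}^t\big(G_s(\theta)-\lambda_s(G_s)\big),\qquad G_s(\theta)=U_\theta(x_{s-1},x_s,y_s,\lambda_s).\tag{3}$$

For the *counterfactual dynamic regret*, Nature chooses only $y_s$, the agent chooses $x_s$ optimally, and each model is credited with its own best choice:

$$R_C^t=\sup_{\theta\in\Theta}\sum_{s=1}^t\big(A_s(\theta)-V_s\big),\qquad A_s(\theta)=\max_{x\in\Gamma(x_{s-1},y_s)}U_\theta(x_{s-1},x,y_s,\lambda_s).\tag{4}$$

Here $V_s=V(x_{s-1},y_s,\lambda_s)$. Theorem E1 claims that the agent can guarantee $R_C^t\le o(t)$ uniformly over the observables.

### 2.3 Technical Assumptions

As in [4], the Bellman equation has a unique solution, the maxima above exist, and $\Theta$ has compact closure in a metric space. The maps $\theta\mapsto U_\theta(x_-,x,y,\lambda)$ share a continuous, increasing modulus of continuity $w$, with $w(0)=0$. As $\Theta$ is bounded, there is an $M>0$ such that $|U_\theta-U_{\theta'}|\le M$ at all arguments. If $u$ is bounded, $M=2\sup|u|/(1-\beta)$ will do.

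Let $N(\epsilon)$ be the least number of open balls of radius $\epsilon$ that cover $\Theta$, and let $h(\epsilon)=\ln N(\epsilon)$. The set $\Theta$ has *bounded metric dimension*: for some $C>0$ and $\epsilon_0\in(0,1/2]$,

$$h(\epsilon)\le -C\ln\epsilon\qquad\text{for }0<\epsilon\le\epsilon_0.\tag{5}$$

Edhan also imposes a growth condition on $w$, satisfied by Hölder moduli, which I will not need.

Beliefs must have densities with respect to a prior $\xi$. I let $\xi$ be any prior with full support on $\Theta$. Such a prior exists because $\Theta$ is separable. A support condition is implicit in [4], and Remark 2 shows that it cannot be dropped.

## 3 No Regrets by Conservation

Fix any radii $\epsilon_1,\epsilon_2,\ldots>0$ and put

$$L_t=h(\epsilon_t)+\ln\big(t(t+1)\big),\qquad B_t=2M\sqrt{tL_t}+t\,w(2\epsilon_t).$$

**Theorem 1.** *The agent has an updating rule, with beliefs that have densities with respect to $\xi$, such that $R_L^t\le B_t$ for every $t\ge1$ and every play of Nature.*

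The proof is in Appendix A.1. In the bound, $h(\epsilon_t)$ pays for not knowing where the best model lies, and $\ln(t(t+1))$ pays for not knowing the horizon. The term $t\,w(2\epsilon_t)$ pays for treating nearby models alike. Two choices of radii give Edhan's results on the learning game.

**Corollary 1 (Theorems E2 and E3).** *Uniformly over Nature's play, the agent can guarantee $R_L^t\le o(t)$. With $c=\min\{1,w(\epsilon_0)\}$, she can guarantee for every $t\ge 1$ that*

$$R_L^t\le\sqrt t\,\Big(-2C\ln w^{-1}\big(c\,t^{-1/2}\big)+1+2\ln t+(M^2+1)\Big).\tag{6}$$

Inequality (6) implies E3 with $C_1=2C$ and $C_2=M^2+1$. The bound in E3 has $6\log_2t$ in place of $2\ln t$, and contains a further nonnegative term. For Hölder moduli, Theorem 1 gives $O(\sqrt{t\ln t})$, whereas E3 gives $O(\sqrt t\ln t)$.

The counterfactual dynamic regret behaves differently.

**Theorem 2 (Theorem E1 is false).** *For every $\beta\in(0,1)$ there is a finite economy satisfying the assumptions of [4], and a sequence of observables generated by one of its models, along which*

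$$R_C^t\ge\tfrac34\beta^2t$$

*for every $t$ and all sequences of beliefs and choices.*

The economy is given in Section 4. To see what survives of E1, define

$$J_s=\lambda_s(A_s)-V_s=\int\max_xU_\theta\,\lambda_s(d\theta)-\max_x\int U_\theta\,\lambda_s(d\theta)\ \ge 0,$$

where $U_\theta$ is evaluated at $(x_{s-1},x,y_s,\lambda_s)$. This is what the agent would pay to learn, before choosing, which model governs today's transition.

**Theorem 3.**

*(a) The agent can guarantee $R_C^t\le B_t+\sum_{s\le t}J_s$. In particular, E1 holds if at every $(x_-,y,\lambda)$ some feasible choice maximises $U_\theta$ for all $\theta$ at once.*

*(b) Suppose that $\Theta\subset\mathbb R^d$ is convex, and that $\theta\mapsto\max_{x\in\Gamma(x_-,y)}U_\theta(x_-,x,y,\lambda)$ is concave for every $(x_-,y,\lambda)$. Then the agent can guarantee $R_C^t\le B_t+\sum_{s\le t}w(\epsilon_s)$, and E1 holds.*

## 4 An Economy with Unavoidable Regret

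### 4.1 The Economy

An investor takes a position $x$ in an asset and earns $xy_+$ in the next period. Her position limits depend on the current return $y$. Formally,

$$\Theta=Y=\{-1,0,1\},\qquad X=\{-2,-1,0,1,2\},$$

$$u(x_-,x,y)=x_-y,\qquad\Gamma(x_-,y)=\{-y-1,\,-y,\,-y+1\}.$$

Model $\theta$ predicts $y_+=\theta$ with certainty, and $\xi$ is uniform.

For a belief $\lambda$ with mean $m$, put $k=\beta(|m|-\beta m^2)/(1-\beta)$. I claim that

$$V(x_-,y,\lambda)=x_-y-\beta my+k.\tag{7}$$

Substituting (7) into (1) gives

$$U_\theta(x_-,x,y,\lambda)=x_-y+\beta\big((x-\beta m)\theta+k\big).\tag{8}$$

The maximum of $xm$ over $\Gamma(x_-,y)$ is $|m|-ym$. The right side of (2) is therefore

$$x_-y-\beta my+\beta(|m|-\beta m^2+k),$$

which equals (7) by the choice of $k$. This solution is unique, since $X\times Y$ is finite and the Bellman operator is a contraction. By (8), $w(r)=3r$ is a common modulus of continuity. Condition (5) holds because $\Theta$ is finite. All the assumptions of [4] are thus met.

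### 4.2 Proof of Theorem 2

Let $y_s=0$ for all $s$, exactly as model $0$ predicts. Let $m_s$ be the mean of $\lambda_s$. By (8) and (2),

$$A_s(\theta)-V_s=\beta\big(|\theta|-\beta m_s\theta-|m_s|+\beta m_s^2\big).$$

As $|m_s|\le 1$, the average of this expression over $\theta=1$ and $\theta=-1$ is

$$\beta\big(1-|m_s|+\beta m_s^2\big)\ \ge\ \beta^2\big(1-|m_s|+m_s^2\big)\ \ge\ \tfrac34\beta^2.$$

Sum over $s$. The supremum in (4) is at least the average over these two models, so $R_C^t\ge\frac34\beta^2t$. ∎

The bound holds for every sequence of beliefs. Neither randomisation nor advance knowledge of the observables would help the agent.

**Remark 1.** The example locates the gap in the deduction of E1. Proposition 1 of [4] bounds $R_C^t$ by a supremum of $R_L^t$ over feasible choices, with the *sequence* of beliefs held fixed. Theorems E2 and E3 concern a *rule*, whose beliefs change when those choices change. The two suprema differ. In the present economy, fix the beliefs and let $y_s=0$ and $x_s=\theta\in\{-1,1\}$ throughout. By (8), the regret against $\theta$ is $\beta\sum_s(\theta-\beta m_s)(\theta-m_s)$. Its average over the two signs is at least $\beta t$. So every fixed sequence of beliefs has linear worst-case regret, although the rule of Theorem 1 does not.

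**Remark 2.** If $\xi$ were the point mass at $0$, every admissible belief would have mean $0$. Nature could then play $y_s=0$ and the optimal choice $x_s=1$, giving $R_L^t=\beta t$. This is why the prior needs a support condition.

## References

[1] M. Balandat, W. Krichene, C. Tomlin and A. Bayen (2016). Minimizing regret on reflexive Banach spaces and learning Nash equilibria in continuous zero-sum games. arXiv:1606.01261.

[2] N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

[4] O. Edhan (2019). Expectations with no regrets. Working paper, University of Manchester, version of November 7.

[5] P. Gaillard, G. Stoltz and T. van Erven (2014). A second-order bound with excess losses. *COLT*. arXiv:1402.2044.

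[6] W. M. Koolen and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*. arXiv:1502.08009.

[7] W. M. Koolen, P. Grünwald and T. van Erven (2016). Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439.

[8] W. Krichene, M. Balandat, C. Tomlin and A. Bayen (2015). The Hedge algorithm on a continuum. *ICML*, PMLR 37, 824–832.

[9] V. Perchet (2013). Approachability, regret and calibration; implications and equivalences. arXiv:1301.2663.

[10] V. Vovk (2006). Metric entropy in competitive on-line prediction. arXiv:cs/0609045.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Call $g:\Theta\to\mathbb R$ a *gain* if it has modulus of continuity $w$ and $\sup g-\inf g\le M$. The rule below computes a probability measure $p_s$ from past gains $g_1,\dots,g_{s-1}$.

**The cells.** For each $n\ge1$, take a minimal cover of $\Theta$ by open balls of radius $\epsilon_n$. Their intersections with $\Theta$ are the *cells of level $n$*, and cells of different levels are regarded as distinct. Each cell $a$ is nonempty and open in $\Theta$, so the conditional prior $\xi_a=\xi(\cdot\,|\,a)$ is defined. Give a cell $a$ of level $n$ the initial capital and the rate

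$$K_0(a)=e^{-L_n}=\frac1{n(n+1)N(\epsilon_n)},\qquad\eta_a=\frac1M\min\Big\{\frac12,\sqrt{L_n/n}\Big\}.$$

The total initial capital is $\sum_n 1/(n(n+1))=1$.

**The algorithm.** In period $s$, set

$$p_s=\frac{\sum_a\eta_aK_{s-1}(a)\,\xi_a}{\sum_a\eta_aK_{s-1}(a)}.\tag{9}$$

After seeing $g_s$, put $r_s(a)=\xi_a(g_s)-p_s(g_s)$ and

$$K_s(a)=K_{s-1}(a)\big(1+\eta_ar_s(a)\big).\tag{10}$$

Since $|r_s(a)|\le M$, each factor in (10) lies in $[1/2,3/2]$. Capitals therefore stay positive and summable, and $p_s$ is a probability measure with a density with respect to $\xi$.

**Lemma 1.** *For every sequence of gains, every $t\ge1$ and every $\theta\in\Theta$,*

$$\sum_{s=1}^t\big(g_s(\theta)-p_s(g_s)\big)\le B_t.$$

*Proof.* By (9), $\sum_a\eta_aK_{s-1}(a)r_s(a)=0$. Hence (10) conserves total capital, and $K_t(a)\le1$ for every cell $a$.

If $L_t>t/4$, the sum in the lemma is at most $Mt\le B_t$. Otherwise, let $a$ be a cell of level $t$ that contains $\theta$, so that $\eta_a^2M^2t=L_t$. For $z\ge-1/2$ we have $\ln(1+z)\ge z-z^2$, because the difference vanishes at $0$ and its derivative $z(1+2z)/(1+z)$ has the sign of $z$ on $(-1/2,\infty)$. Therefore

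$$0\ \ge\ \ln K_t(a)\ \ge\ -L_t+\eta_a\sum_{s=1}^tr_s(a)-\eta_a^2M^2t\ =\ \eta_a\sum_{s=1}^tr_s(a)-2L_t.$$

Thus $\sum_sr_s(a)\le2L_t/\eta_a=2M\sqrt{tL_t}$. Finally, $a$ has diameter at most $2\epsilon_t$, so $g_s(\theta)-p_s(g_s)\le r_s(a)+w(2\epsilon_t)$. Summing over $s$ gives the claim. ∎

The lemma holds for every sequence, so $g_s$ may depend on $p_s$ and on the past in any way. Each $G_s$ in (3) is a gain and is known at the end of period $s$. Taking $\lambda_s=p_s$ and $g_s=G_s$ proves Theorem 1. ∎

### A.2 Proof of Corollary 1

With $\epsilon_t=1/t$, condition (5) gives $B_t=O(\sqrt{t\ln t})+t\,w(2/t)=o(t)$.

For (6), let $\delta_t=w^{-1}(c\,t^{-1/2})$ and $\epsilon_t=\delta_t/2$. Since $\delta_t\le\epsilon_0\le1/2$, we have $\epsilon_t\ge\delta_t^2$, and (5) gives

$$L_t\le-2C\ln\delta_t+1+2\ln t.$$

Since $2M\sqrt{L_t}\le L_t+M^2$ and $t\,w(2\epsilon_t)\le\sqrt t$, we also have $B_t\le\sqrt t\,(L_t+M^2+1)$. These two inequalities give (6). ∎

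### A.3 Proof of Theorem 3

A finite-valued pointwise maximum of gains is a gain. In both parts, run the algorithm with $g_s=A_s$, and let the agent choose optimally given her belief.

(a) Take $\lambda_s=p_s$. Then $A_s(\theta)-V_s=A_s(\theta)-p_s(A_s)+J_s$, and Lemma 1 gives the bound. If one choice maximises $U_\theta$ for all $\theta$, then $J_s=0$.

(b) I use the standard device of playing the mean against concave gains (see [2]). Let $\bar\theta_s$ be the mean of $p_s$, which lies in the convex set $\Theta$. Let $\lambda_s$ be $\xi$ conditioned on the open ball of radius $\epsilon_s$ around $\bar\theta_s$. For every feasible choice, $\int U_\theta\,\lambda_s(d\theta)\ge U_{\bar\theta_s}-w(\epsilon_s)$. Maximising over choices and applying Jensen's inequality gives

$$V_s\ \ge\ A_s(\bar\theta_s)-w(\epsilon_s)\ \ge\ p_s(A_s)-w(\epsilon_s).$$

Lemma 1 now gives the bound.

With $\epsilon_s=1/s$, both $B_t$ and $\sum_{s\le t}w(\epsilon_s)$ are $o(t)$, and neither depends on the observables. This proves E1 in both cases. ∎
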